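# The Price of Unknown Round Times in Large-Population Federated Learning: 4K/(K+1) for Odd Cohort Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client sampling rules that minimize the wall-clock time of federated learning (FL) commonly assume that every client's round time is measured in advance. This paper determines what that assumption is worth. We consider synchronous rounds of at most $K$ clients from an unlimited population, with fixed, bounded round times and $\ell_2$-regularized smooth Lipschitz convex losses. The server may close a round early, losing unfinished work. Accuracy is mean squared distance to the optimum, and all constants refer to the high-accuracy limit. We first find the exact minimax training time when round times are known. We then show that a server that knows only their distribution is slower by a worst-case factor of exactly $4K/(K+1)$ for every odd $K$. For even $K$, the factor lies between its values at $K-1$ and $K+1$. The lower bound covers adaptive sampling, biased aggregation and arbitrary local computation. A simple algorithm comes arbitrarily close to the factor $4$ without knowing the distribution. If no client can be invited twice, the worst-case factor rises to exactly $2K$.

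## I. Introduction

In federated learning (FL), a server trains a model by contacting a small cohort of clients in each round [2]. Clients differ in speed (*system heterogeneity*) and in data (*statistical heterogeneity*). Waiting for a slow client delays the whole cohort, so deployed systems drop stragglers [3]. This biases the model when slow clients hold distinctive data [4].

Luo, Xiao, Wang, Huang and Tassiulas [1] address both kinds of heterogeneity through the sampling probabilities $q_i$. Let client $i$ have weight $p_i$, gradient bound $G_i$ and round time $t_i$. They replace the expected duration of a round by $\sum_i q_it_i$ and minimize its product with a convergence bound. When sampling variance dominates, the solution is $q_i\propto p_iG_i/\sqrt{t_i}$ [1, Corollary 2]. With $K$ clients per round, the predicted training time is proportional to

$$\frac1K\Big(\sum_i p_iG_i\sqrt{t_i}\Big)^2. \tag{1}$$

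However, this design assumes that all $t_i$ are measured offline. In a population much larger than the number of participants in a training run, such profiling can cost more than the training. The server must then discover who is slow by waiting. This raises the following question.

**Key Question:** *Can any algorithm improve on (1), and how close to it can a server come without knowing which clients are slow?*

There are two difficulties. A lower bound must cover servers that choose deadlines while watching replies arrive, regroup stragglers, and accept bias. A matching algorithm must work for every distribution of round times, although all members of a cohort share one deadline.

The results below hold in the large-population model of Section III, as the target error tends to zero.

- *Known Round Times:* Expression (1) gives the exact minimax constant, with rounds charged their true duration (Theorem 2).
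- *Lower Bound for Arbitrary Sampling:* Without the individual round times, every algorithm loses a worst-case factor of at least $4K/(K+1)$ for odd $K$, and $4(K-1)/K$ for even $K$ (Theorem 1).
- *Optimal Algorithm:* Given the distribution of round times, a scheme that regroups a random subset of the stragglers attains this bound for every odd $K$. For even $K$, it is within $8/(K(K+2))$ of it (Theorem 3).
- *Restricted Servers:* Any factor above $4$ is achievable without the distribution (Theorem 4). Without repeated invitations the factor is exactly $2K$, so parallelism gives no speedup in the worst case (Theorem 5).

## II. Related Work

One line of work assumes known costs. Sampling in inverse proportion to the square root of cost is classical in stratified surveys [5]. In FL, TiFL groups clients by measured speed [7], and the methods of [1], [8] optimize selection using known or estimated delays. The closest lower bound is due to Mohri et al. [6]. They study sequential gradient queries with known costs and a common Lipschitz constant. Their bound has the form (1), up to a constant, with the sum restricted to components that satisfy a cost-uniformity condition.

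A second line studies time complexity for a fixed set of workers. Tyurin and Richtárik [9] determine optimal orders under fixed computation times. MindFlayer SGD [10] discards overlong computations, and ATA [11] learns workers' speeds from repeated assignments. In our setting new clients keep arriving, so the cost of learning their speeds remains in the leading term.

Several of our tools are borrowed. Following up a random subset of nonrespondents goes back to Hansen and Hurwitz [12]. Random truncation with inverse-probability weights is standard in simulation [13]. Geometrically growing deadlines appear in restart strategies [14] and online bidding [15]. In online bidding, randomization improves the ratio from $4$ to $e$, whereas our limit of $4$ holds for randomized algorithms. Lemma 1 is an application of the van Trees inequality [16]. To our knowledge, the cohort inequality of Lemma 2 and the algorithm that matches it are new.

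Section III gives the model. Section IV proves the lower bounds, and Section V develops the matching algorithms. Section VI treats restricted servers, and Section VII concludes.

## III. Preliminaries and System Model

### A. Federated Learning over a Large Population

Clients $(t_1,f_1),(t_2,f_2),\ldots$ are drawn independently from a law $P$. The round time $t$ has law $\nu$ on $[1,\Delta]$, where $\Delta<\infty$. The loss $f:\mathbb R^d\to\mathbb R$ may depend on $t$ arbitrarily. The goal is to find the minimizer $\mathbf w^*$ of

$$F(\mathbf w)=\mathbb E_P f(\mathbf w)+\frac\mu2\|\mathbf w\|^2,\qquad \mu>0.$$

**Assumption 1.** *Each $f$ is convex and $L$-smooth, and $\|\nabla f\|\le G$.*

Let $\mathcal P(\nu)$ be the set of such laws with time marginal $\nu$, and define

$$H=\mathbb E_\nu\sqrt t,\qquad C^*(\nu)=\frac{G^2H^2}{K\mu^2}.$$

**Remark.** A finite system with weights $p_i$ and gradient bounds $G_i$ gives such a population. Set $G=\sum_ip_iG_i$, draw client $i$ with replacement with probability $p_iG_i/G$, and multiply its loss by $G/G_i$. Then $\mu^2C^*(\nu)$ equals (1), and our upper bounds apply. The lower bounds need the unlimited population, since finitely many clients can be profiled at a one-time cost.

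### B. System Model

*1) Round model:* The server invites at most $K$ clients, who may have been invited before. Client $i$ replies $t_i$ time units after the round starts, if the round is still open. The server may close the round at any moment, based on everything it has seen. Unfinished work is lost, and nobody joins a round in progress. The total time $T_{\rm tot}$ is the sum of the round durations. Waiting for the whole cohort, as in [1], is a special case.

*2) Reply model:* In the lower bounds, a reply may reveal all of $f_i$. This covers any number of local steps. Our algorithms need only one gradient per reply.

*3) Knowledge model:* An *informed* server sees every $t_i$ in advance. A *blind* server learns about $t_i$ only by inviting client $i$. Both may randomize, and both know $\nu,K,G,L,\mu$ unless stated otherwise.

### C. Problem Formulation

Among algorithms that stop after finitely many rounds and output a model $\hat{\mathbf w}$, consider

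$$\textbf{P1:}\quad \inf\ \sup_{P\in\mathcal P(\nu)}\mathbb E[T_{\rm tot}]\qquad\text{s.t.}\quad \sup_{P\in\mathcal P(\nu)}\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le\epsilon .$$

Denote its value by $T^{\rm in}(\nu,\epsilon)$ for informed servers and by $T^{\rm bl}(\nu,\epsilon)$ for blind servers. The *price of unknown round times* is

$$\rho_K=\sup_{\Delta,\nu}\ \limsup_{\epsilon\to0}\frac{T^{\rm bl}(\nu,\epsilon)}{T^{\rm in}(\nu,\epsilon)}.$$

## IV. Lower Bound for Arbitrary Sampling

We first relate accuracy to the rate at which a server collects useful replies. We then bound that rate within a single round.

### A. Information Carried by Replies

**Lemma 1.** *Let $u:[1,\Delta]\to[0,\infty)$ be bounded, with $\bar u=\mathbb E_\nu u(t)>0$. Suppose that every algorithm in some class satisfies*

$$\mathbb E\sum_{i\text{ replies}}u(t_i)^2\le c\,\mathbb E[T_{\rm tot}]\qquad\text{for all }P\in\mathcal P(\nu), \tag{2}$$

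*where each client is counted once. Then the value $T(\epsilon)$ of **P1** over that class satisfies*

$$\liminf_{\epsilon\to0}\epsilon\,T(\epsilon)\ge \frac{G^2\bar u^2}{c\mu^2}.$$

*Proof.* It suffices to use one coordinate $w$. Fix $\delta\in(0,1)$. For $|\theta|\le\delta/\|u\|_\infty$, let $f_i(w)=-Gy_iw$, where $y_i\in\{-1,1\}$ has conditional mean $\theta u(t_i)$ given $t_i$. Then $w^*=G\bar u\theta/\mu$. Take a feasible algorithm with worst-case expected time $T<\infty$. The estimate $\hat\theta=\mu\hat w/(G\bar u)$ has mean squared error at most $\epsilon\mu^2/(G\bar u)^2$.

Condition on all round times and on the server's random seed, whose laws do not depend on $\theta$. The run is now a decision tree that reads $y_i$ at the first reply of client $i$. A leaf has probability and score

$$p_\theta=\prod_{i\text{ replies}}\frac{1+\theta u(t_i)y_i}{2},\qquad Z=\partial_\theta\ln p_\theta=\sum_{i\text{ replies}}\frac{u(t_i)y_i}{1+\theta u(t_i)y_i}.$$

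In the order read, the summands are martingale differences with conditional variances at most $u(t_i)^2/(1-\delta^2)$. Fatou's lemma and (2) give $\mathbb EZ^2\le cT/(1-\delta^2)$.

Give $\theta$ a squared-cosine prior density $\pi$ that vanishes at the ends of its interval. Then $I_\delta=\int\pi'^2/\pi$ is finite. At each leaf, integration by parts gives

$$\int(\hat\theta-\theta)\,\partial_\theta(\pi p_\theta)\,d\theta=\int\pi p_\theta\,d\theta .$$

Summing over leaves and removing the conditioning yields $\mathbb E[(\hat\theta-\theta)(Z+\pi'/\pi)]=1$. By the Cauchy–Schwarz and triangle inequalities,

$$1\le\frac{\mu\sqrt\epsilon}{G\bar u}\left(\sqrt{\frac{cT}{1-\delta^2}}+\sqrt{I_\delta}\right).$$

Let $\epsilon\to0$ and then $\delta\to0$. ∎

### B. Useful Work in One Round

Let $\nu_\Delta$ be the law with $\Pr(t>s)=s^{-1/2}$ for $1\le s<\Delta$ and its remaining mass at $\Delta$. Define

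$$c_1=\frac12,\qquad c_K=\frac{\lfloor K^2/4\rfloor}{K-1}\quad(K\ge2).$$

**Lemma 2 (Cohort Inequality).** *Let $P\in\mathcal P(\nu_\Delta)$, and consider any round of a blind server. Let $\tau$ be its duration. Let $W$ be the sum of $t_i$ over clients with $t_i<\Delta$ whose first reply occurs in this round. Conditionally on the past, $\mathbb EW\le c_K\,\mathbb E\tau$.*

*Proof.* We may replace $\tau$ by $\min\{\tau,\Delta\}$. For a client that has never replied, the past reveals only that $t_i>a_i$. Here $a_i$ is the duration of the longest round it attended, or $0$ if it is new. These clients remain independent, and $t_i$ has hazard rate $1/(2s)$ for $\max\{1,a_i\}<s<\Delta$.

Let $D(s)$ count the first replies up to time $s$ in this round, excluding those at time $\Delta$. Let $A(s)$ count the members that have never replied before $s$ and have $\max\{1,a_i\}<s$. Then $D$ has intensity $A(s)/(2s)$, and $A(s)\le K-D(s-)$.

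For bounded predictable $\varphi$, the compensation formula [17] states that

$$\mathbb E\int_0^\tau\varphi\,dD=\mathbb E\int_0^\tau\varphi(s)\frac{A(s)}{2s}\,ds.$$

Taking $\varphi(s)=s$ gives

$$\mathbb EW=\frac12\,\mathbb E\int_0^\tau A(s)\,ds. \tag{3}$$

This settles $K=1$.

For $K\ge2$, consider $\Psi(s)=sD(s)(K-D(s))$. Between replies it grows at rate $D(K-D)$. A reply at time $s$ changes it by $s(K-1-2D(s-))$. Hence

$$\begin{aligned}
\mathbb E\Psi(\tau)&=\mathbb E\int_0^\tau\Big[D(K-D)+\frac A2(K-1-2D)\Big]ds\\
&=\mathbb E\int_0^\tau\Big[\frac{K-1}2A+D(K-D-A)\Big]ds\ \ge\ (K-1)\,\mathbb EW .
\end{aligned}$$

Finally, $\Psi(\tau)\le\lfloor K^2/4\rfloor\,\tau$. ∎

**Remark.** Both inequalities are tight when all $K$ members have waited equally long without replying, and the round closes once half of them reply. This suggests regrouping stragglers by how long they have waited.

### C. Main Lower Bound

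**Theorem 1.** *For every $\nu$, $\liminf_{\epsilon\to0}\epsilon T^{\rm in}(\nu,\epsilon)\ge C^*(\nu)$. Moreover, for $\Delta>1$,*

$$\liminf_{\epsilon\to0}\epsilon\,T^{\rm bl}(\nu_\Delta,\epsilon)\ge\frac K{c_K}\Big(\frac{\ln\Delta}{2+\ln\Delta}\Big)^2C^*(\nu_\Delta).$$

*Here $K/c_K$ equals $4K/(K+1)$ for odd $K$ and $4(K-1)/K$ for even $K$.*

*Proof.* The reply times in a round of duration $\tau$ sum to at most $K\tau$. Lemma 1 with $u(t)=\sqrt t$ and $c=K$ gives the first claim.

For the second, take $u(t)=\sqrt t\,\mathbf 1\{t<\Delta\}$. Under $\nu_\Delta$, we have $\bar u=\frac12\ln\Delta$ and $H=\bar u+1$. Summing Lemma 2 over rounds gives (2) with $c=c_K$, so Lemma 1 applies. ∎

## V. Optimal Client Sampling Algorithm

We reduce **P1** to gradient estimation and solve the informed case. We then construct and analyze the blind algorithm.

### A. From Gradient Estimates to Training Time

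**Lemma 3.** *Suppose that, for every $P\in\mathcal P(\nu)$ and every $\mathbf w$, a procedure using new clients returns an unbiased estimate $\mathbf g$ of $\mathbb E\nabla f(\mathbf w)$. Suppose that its variance is at most $G^2v$ and its expected duration is at most $C$. Then $R$ calls produce $\mathbf w_R$ with*

$$\mathbb E\|\mathbf w_R-\mathbf w^*\|^2\le\frac{G^2}{\mu^2}\Big(\frac vR+\frac{L^2}{\mu^2R^2}\Big). \tag{4}$$

*In particular, error $\epsilon$ is reached in expected time at most $(1+o(1))G^2Cv/(\mu^2\epsilon)$.*

*Proof.* Run SGD from $\mathbf w_0=0$:

$$\mathbf w_r=\mathbf w_{r-1}-\eta_r(\mathbf g_r+\mu\mathbf w_{r-1}),\qquad \eta_r=\frac1{\mu(r+r_0)},\quad r_0=\frac L\mu.$$

Since $\eta_r\le1/(L+\mu)$, an exact gradient step contracts distances by the factor $1-\mu\eta_r$. Thus $e_r=\mathbb E\|\mathbf w_r-\mathbf w^*\|^2$ satisfies

$$(r+r_0)^2e_r\le(r+r_0-1)^2e_{r-1}+G^2v/\mu^2.$$

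Sum over $r$ and use $\|\mathbf w^*\|\le G/\mu$. ∎

We next divide clients into *levels*. Fix a small $h\in(0,\Delta^{-1/2})$, and let $J$ be the least integer with $(1-h)^J\le h$. Set

$$S_j=(1-h)^j\quad(0\le j\le J),\qquad S_{J+1}=0,\qquad \nu_j=S_j-S_{j+1}\le h .$$

Give a client with time $t$ the rank $U=\nu([1,t))+V\nu(\{t\})$, where $V$ is an independent uniform variable on $[0,1]$, drawn once per client. Then $U$ is uniform. The client has level $j$ if $1-U\in(S_{j+1},S_j]$, which has probability $\nu_j$.

Let $x_j^2$ be the lower $(1-S_{j+1})$-quantile of $\nu$, and let $x_{-1}=1$. A level-$j$ client has $x_{j-1}\le\sqrt t\le x_j$ almost surely. Therefore

$$H\le X:=\sum_{j=0}^J\nu_jx_j\le H+h\sqrt\Delta . \tag{5}$$

Given $n_j$ independent clients from each level $j$, let $\bar{\mathbf g}_j$ be their average gradient. The *stratified estimate* $\sum_j\nu_j\bar{\mathbf g}_j$ is unbiased, with variance at most $G^2\sum_j\nu_j^2/n_j$.

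**Theorem 2 (Known Round Times).** *For every $\nu$ and $K$, $\lim_{\epsilon\to0}\epsilon T^{\rm in}(\nu,\epsilon)=C^*(\nu)$.*

*Proof.* For each $j$, run $\lceil B\nu_j/x_j\rceil$ rounds of $K$ new level-$j$ clients. This takes time $C\le BX+(J+1)\Delta$. The stratified estimate has $v\le X/(KB)$. Apply Lemma 3, and let $B\to\infty$ and then $h\to0$. Theorem 1 gives the reverse inequality. ∎

### B. Sampling with Unknown Round Times

Call time $x_j^2$ in a round its *checkpoint* $j$. By then every member of level at most $j$ has replied, so a blind server can identify these members. The others are *pending*, even if they have replied because of a tie in round times. Set

$$m=\lfloor K/2\rfloor+1,\qquad \kappa=\frac{m-1}{K+1-m}\in[0,1].$$

The algorithm keeps the fraction of clients still being followed proportional to $1/x_j$. To do so, it closes the rounds with the fewest pending members. For each accepted reply, it moves about $\kappa$ stragglers into new, full cohorts.

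The closing probabilities are computed from $\nu$ in advance. Start with $Q^0_n=1/x_0$ for $1\le n\le K$. For $0\le j<J$, define

$$\begin{aligned}
\tilde Q^j_n&=\sum_{l=n}^K(Q^j_l-Q^j_{l+1})\Pr\big[1+\mathrm{Bin}(l-1,1-h)\ge n\big],\\
s^j_n&=\big(\tilde Q^j_n+\kappa h/x_j-1/x_{j+1}\big)^+,\\
Q^{j+1}_n&=\min\big\{\tilde Q^j_n+\kappa h/x_j,\ 1/x_{j+1}\big\}.
\end{aligned}\tag{6}$$

All three quantities are set to zero at index $n=K+1$. They are nonincreasing in $n$, and $Q_1^j=\tilde Q_1^j=1/x_j$.

> **Algorithm 1: One sweep at a fixed model $\mathbf w$**
>
> 1. Put $B$ new clients in queue $0$.
> 2. For $a=0,\ldots,J$, split queue $a$ into cohorts of size $K$, in order of client index. Pad an incomplete cohort with simulated clients, whose levels are drawn conditionally on being at least $a$.
> 3. Run one round for each such cohort, requesting gradients at $\mathbf w$. At its checkpoints $j=a,a+1,\ldots$:
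>    - Accept the replies of real level-$j$ members. Let $n$ count the pending members, real or simulated.
>    - If $n=0$, close the round. Otherwise close it with probability $(s^j_n-s^j_{n+1})/(\tilde Q^j_n-\tilde Q^j_{n+1})$.
>    - On closing, put each real pending member in queue $j+1$ independently with probability $\kappa h/(x_js^j_1)$. Drop the others.

We read $0/0$ as $0$. The first probability lies in $[0,1]$ because $s_n^j=(\tilde Q_n^j-b)^+$ with $b=1/x_{j+1}-\kappa h/x_j\ge0$. The second does because $s_1^j\ge\kappa h/x_j$.

### C. Expected Time of a Sweep

Write $M=Bx_0$. In this subsection, $O(\cdot)$ hides constants that depend only on $K$ and $\Delta$.

**Lemma 4.** *A sweep accepts $M\nu_j/x_j$ level-$j$ clients in expectation. There are numbers $z_2,\ldots,z_K\ge1$ and $\lambda_2,\ldots,\lambda_K\ge0$ such that*

$$\lambda_n\ge(n-1)\frac{z_n^2}{z_{n+1}}+\kappa z_n^2-(n-2)z_n\qquad(2\le n\le K), \tag{7}$$

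*and the expected duration of the sweep is at most $MX(\Phi+O(h))+(J+1)\Delta$, where*

$$\Phi=2+\kappa-\frac1{z_2}-\sum_{n=2}^K\frac{\lambda_n}{n(n-1)}. \tag{8}$$

*Terms containing $z_{K+1}$ are omitted.*

*Proof.* *Step 1: Counting pending clients.* Queue $a$ is determined by events at checkpoints before $a$. We may therefore analyze all rounds together, one checkpoint index at a time. At checkpoint $j<J$, each client still pending has level $j$ independently with probability $h$.

We claim that $MS_jQ_n^j$ is the expected number of real clients that reach checkpoint $j$ pending, in a round with at least $n$ pending members. This holds for $j=0$.

A client in a round with $l$ pending members stays pending with probability $1-h$. Independently, $\mathrm{Bin}(l-1,1-h)$ of the other members stay pending. The expected count therefore becomes $MS_{j+1}\tilde Q_n^j$. Closing rounds removes $MS_{j+1}s_n^j$. Regrouping adds $MS_{j+1}\kappa h/x_j$, all in cohorts of size $K$. By (6), the result is $MS_{j+1}Q_n^{j+1}$, which proves the claim.

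Since $Q_1^j=1/x_j$, the expected number accepted at level $j$ is $M\nu_j/x_j$.

*Step 2: Passing to reciprocals.* Let $\xi_n^j=1/Q_n^j\ge x_j$. These numbers are $O(1)$. For $K=1$ this is immediate. For $K\ge2$, the identity $\tilde Q_K^j=(1-h)^{K-1}Q_K^j$ and (6) give $Q_K^j\ge\kappa/((K-1)\sqrt\Delta)$ by induction.

For $1\le n\le K$, put

$$\hat\xi_n^j=\frac1{\tilde Q_n^j+\kappa h/x_j},\qquad \ell_n^j=(x_{j+1}-\hat\xi_n^j)^+.$$

Then $\xi_n^{j+1}=\hat\xi_n^j+\ell_n^j$. At index $K+1$, set $\xi=\hat\xi=\infty$ and $\ell=0$. Expanding the binomial probabilities gives

$$\tilde Q_n^j=Q_n^j-h(n-1)(Q_n^j-Q_{n+1}^j)+O(h^2).$$

Consequently,

$$\xi_n^{j+1}-\xi_n^j=\ell_n^j+h\Big[(n-1)\xi_n^j-(n-1)\frac{(\xi_n^j)^2}{\xi_{n+1}^j}-\kappa\frac{(\xi_n^j)^2}{x_j}\Big]+O(h^2). \tag{9}$$

For $1\le n\le K$, define

$$z_n=\frac1X\sum_{j=0}^J\nu_j\xi_n^j\ge1,\qquad \lambda_n=\frac1X\Big(x_0+\sum_{j<J}S_{j+1}\ell_n^j\Big)\ge0,$$

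and let $\lambda_{K+1}=0$. Summation by parts gives

$$Xz_n=x_0+\sum_{j<J}S_{j+1}(\xi_n^{j+1}-\xi_n^j).$$

Insert (9). Since $hS_{j+1}=(1-h)\nu_j$ for $j<J$, while $\nu_J\le h$ and $\sum_jS_j\le1/h$, we obtain

$$\lambda_n=\frac1X\sum_{j=0}^J\nu_j\Big[(n-1)\frac{(\xi_n^j)^2}{\xi_{n+1}^j}+\kappa\frac{(\xi_n^j)^2}{x_j}\Big]-(n-2)z_n+O(h).$$

For $n=1$, this says $\lambda_1=1+\kappa+O(h)$. For $n\ge2$, applying Cauchy–Schwarz to each sum gives (7) up to $O(h)$.

*Step 3: Charging the rounds.* At most $J+1$ rounds are padded, and each lasts at most $\Delta$. The unpadded rounds end in one of three ways.

First, a round may close at checkpoint $j<J$ with $n\ge1$ members pending. Charge $x_j^2/n$ to each of them. Both $x_{j+1}$ and all $\hat\xi_n^j$ are at least $x_j/(1+h)$, so

$$s_n^j-s_{n+1}^j=\frac1{\min\{\hat\xi_n^j,x_{j+1}\}}-\frac1{\min\{\hat\xi_{n+1}^j,x_{j+1}\}}\le\frac{(1+h)^2}{x_j^2}(\ell_n^j-\ell_{n+1}^j).$$

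By Step 1, the total expected charge is at most

$$(1+h)^2MX\sum_{n=1}^K\frac{\lambda_n-\lambda_{n+1}}n=MX\Big(1+\kappa-\sum_{n=2}^K\frac{\lambda_n}{n(n-1)}+O(h)\Big).$$

Second, a round may have nobody left pending at checkpoint $j<J$. This has probability $h$ if one member was pending beforehand, and at most $h^2$ otherwise. The expected total duration of these rounds is at most

$$M\sum_{j=0}^J\nu_jx_j^2\Big(\frac1{x_j}-\frac1{\xi_2^j}\Big)+O(Mh)\le MX\Big(1-\frac1{z_2}+O(h)\Big),$$

again by Cauchy–Schwarz.

Third, a round may reach checkpoint $J$. The expected number of these rounds is at most $MS_J\le Mh$, so they contribute $O(Mh)$.

Adding the three contributions gives the stated bound. Finally, increase each $\lambda_n$ with $2\le n\le K$ by $O(h)$ so that (7) holds exactly. This changes $\Phi$ by $O(h)$. ∎

### D. The Price of Unknown Round Times

The distribution $\nu$ no longer appears in (7) and (8). It remains to bound $\Phi$ over all their solutions.

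**Lemma 5.** *If $z_n\ge1$ and $\lambda_n\ge0$ satisfy (7), then*

$$\Phi\le\frac1m+\frac1{K+1-m}.$$

*Proof.* For $K=1$, both sides equal $2$. Let $K\ge2$, so that $2\le m\le K$.

For $2\le n<m$, use $z_n^2/z_{n+1}\ge2z_n-z_{n+1}$ and $z_n^2\ge1$ in (7) to get

$$\frac{\lambda_n}{n(n-1)}\ge\frac{z_n+\kappa}{n-1}-\frac{z_{n+1}+\kappa}{n}.$$

These terms telescope. Since $z_2+1/z_2\ge2$,

$$\Phi\le\frac{z_m+\kappa}{m-1}-\sum_{n=m}^K\frac{\lambda_n}{n(n-1)}. \tag{10}$$

For the remaining terms, introduce the weights

$$b_m=1,\qquad b_n=\frac{\kappa(K+1-n)}{n-2}\quad(m<n\le K+1).$$

They satisfy $(n-1)b_{n+1}+\kappa=\kappa(K+1-n)$ for $m\le n\le K$. Multiply (7) by $b_n^2$ and use

$$\frac{b_n^2z_n^2}{z_{n+1}}\ge2b_nb_{n+1}z_n-b_{n+1}^2z_{n+1},\qquad b_n^2z_n^2\ge2b_nz_n-1.$$

The first inequality is not needed for $n=K$, where $b_{K+1}=0$. We obtain

$$b_n^2\lambda_n\ge\big[2\kappa(K+1-n)b_n-(n-2)b_n^2\big]z_n-(n-1)b_{n+1}^2z_{n+1}-\kappa .$$

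The bracket equals $m$ for $n=m$, and $(n-2)b_n^2$ for $n>m$. The sum telescopes again:

$$\sum_{n=m}^Kb_n^2\lambda_n\ge mz_m-\kappa(K+1-m)=mz_m-(m-1). \tag{11}$$

We also have $n(n-1)b_n^2\le m(m-1)$ for $m\le n\le K$. Indeed, the left side decreases in $n$ for $n>m$, and

$$b_{m+1}=\frac{K-m}{K+1-m}\le\frac{m-1}m\le\sqrt{\frac{m-1}{m+1}}.$$

Because $\lambda_n\ge0$, (11) now shows that the sum in (10) is at least $z_m/(m-1)-1/m$. Hence $\Phi\le\kappa/(m-1)+1/m$, which is the claim. ∎

**Theorem 3 (Main Result).** *In the model of Section III,*

$$\rho_K=\frac{4K}{K+1}\quad\text{for odd }K,\qquad\quad \frac{4(K-1)}K\le\rho_K\le\frac{4(K+1)}{K+2}\quad\text{for even }K.$$

*Proof.* The lower bounds follow from Theorems 1 and 2 by letting $\Delta\to\infty$.

For the upper bounds, fix $\nu$, $h$, $B$ and a large number $I$. Repeat independent sweeps until each level $j$ has supplied $n_j=\lceil IM\nu_j/x_j\rceil$ accepted clients. Form the stratified estimate from the first $n_j$ at each level.

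All decisions depend only on levels and the server's coins, and no client is accepted twice. Given the levels and coins, the accepted losses are therefore independent draws from their levels. The estimate is thus unbiased, with $v\le X/(IM)$.

The counts supplied by a sweep are bounded by $B$ and have means $M\nu_j/x_j>0$. By Hoeffding's inequality, the expected number of sweeps is $(1+o(1))I$ as $I\to\infty$. Wald's identity and Lemmas 4 and 5 give

$$Cv\le(1+o(1))\Big[X^2\Big(\frac1m+\frac1{K+1-m}+O(h)\Big)+\frac{X(J+1)\Delta}M\Big].$$

Apply Lemma 3, and let $I\to\infty$, then $B\to\infty$, then $h\to0$. By (5),

$$\limsup_{\epsilon\to0}\epsilon\,T^{\rm bl}(\nu,\epsilon)\le\Big(\frac Km+\frac K{K+1-m}\Big)C^*(\nu).$$

Substitute $m=\lfloor K/2\rfloor+1$ and use Theorem 2. ∎

For example, $\rho_3=3$ and $\rho_5=10/3$. For the cohort size $K=10$ used in the simulations of [1], the theorem gives $3.6\le\rho_{10}\le3.67$.

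## VI. Restricted Servers

Algorithm 1 uses the distribution $\nu$ and invites some clients repeatedly. We show that the first ability matters little for large $K$, while the second is essential.

### A. Unknown Distribution

**Theorem 4.** *For every integer $k\ge1$, there is a blind algorithm that uses neither $\nu$ nor $\Delta$ and has the following guarantee. For every $\nu$ and $P\in\mathcal P(\nu)$, its run with $R$ model updates satisfies*

$$\limsup_{R\to\infty}\ \mathbb E[T_{\rm tot}]\cdot\mathbb E\|\mathbf w_R-\mathbf w^*\|^2\le4\cdot2^{1/k}\,C^*(\nu).$$

*Proof.* Let $\gamma=2^{1/k}$. Queue $a\ge0$ is served in cohorts of at most $K$, with the fixed deadline $\gamma^{2a}$. For each model update, draw $B=\lceil\sqrt R\rceil$ new clients. Each is assigned a uniform $a\in\{0,\ldots,k-1\}$ and enters queue $a$ with probability $\gamma^{-a}$.

Serve the queues in increasing order. A client that misses the deadline in queue $a$ moves to queue $a+k$ with probability $1/2$, and is otherwise dropped. In other words, half of the stragglers are retried with four times the deadline.

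For a client with time $t$, let $j\ge0$ be least with $t\le\gamma^{2j}$. Then $Y:=\mathbb E\gamma^j\le\gamma H$. The client visits queue $a$ with probability $\gamma^{-a}/k$ if $a<j+k$, and never otherwise. Its reply probability and its expected sum of deadlines are therefore

$$q_j=\frac1k\sum_{a=j}^{j+k-1}\gamma^{-a}=\frac{\gamma^{1-j}}{2k(\gamma-1)},\qquad \frac1k\sum_{a=0}^{j+k-1}\gamma^a\le\frac{2\gamma^j}{k(\gamma-1)}.$$

A reply reveals $j$. Weight its gradient by $1/(Bq_j)$ and sum over replies. This estimate is unbiased, and the clients' contributions are independent. Thus

$$v\le\frac{2k(\gamma-1)Y}{\gamma B},\qquad C\le\frac{2BY}{Kk(\gamma-1)}+O(1).$$

The last term pays for incomplete cohorts and does not depend on $B$. Multiply (4) by $RC$. Since $B\to\infty$ and $B/R\to0$, the limit superior is at most $4G^2Y^2/(\gamma K\mu^2)\le4\gamma C^*(\nu)$. ∎

### B. One Invitation per Client

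**Theorem 5.** *If the blind server may invite each client only once, the price of unknown round times is exactly $2K$.*

*Proof.* With cohort size one, Algorithm 1 has $\kappa=0$ and never repeats an invitation. By the proof of Theorem 3, it attains the constant $2G^2H^2/\mu^2=2KC^*(\nu)$.

For the lower bound, take $\Lambda\ge1$, $\Delta=2e^\Lambda$ and $p=1/(K\sqrt{2\Lambda})$. Let $t=1$ with probability $1-p$, and otherwise let $t/2$ have law $\nu_{e^\Lambda}$. For $u(t)=\sqrt t\,\mathbf 1\{2\le t<\Delta\}$, we have $\bar u=\sqrt\Lambda/(2K)$ and $H\le\bar u+2$.

Consider a round of duration $\tau$, whose members are necessarily new. Let $A(s)$ count those with $t_i\ge s$, and let $W$ be the sum of $u(t_i)^2$ over replies. Then

$$\mathbb E\int_2^\Delta\binom{A(s)}2ds\le\binom K2\int_2^\Delta\frac{2p^2}s\,ds\le1 .$$

No reply arrives before time $1$, so the event $\{\tau\ge1\}$ is independent of the members' times. The hazard rate on $(2,\Delta)$ is again $1/(2s)$. Arguing as for (3), and using $A\le1+\binom A2$, gives

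$$2\,\mathbb EW=\mathbb E\int_2^\Delta\mathbf 1\{s\le\tau\}A(s)\,ds\le\mathbb E(\tau-1)^++\Pr(\tau\ge1)\le\mathbb E\tau .$$

Lemma 1 with $c=1/2$ and Theorem 2 show that the price is at least $2K\bar u^2/H^2$. Let $\Lambda\to\infty$. ∎

## VII. Conclusion and Future Work

In the large-population model and the high-accuracy limit, the square-root expression of Luo et al. is the exact minimax constant when round times are known. Knowing only their distribution costs a worst-case factor of $4K/(K+1)$ for odd $K$. The factor stays bounded in $K$ only because stragglers can be invited again and grouped together.

The exact value for even $K$ remains open. Our lower bound is approached as the spread $\Delta$ grows, so the price for a fixed spread is a further question. We also leave open the sharp constants for excess loss in place of squared distance, and for round times that vary between invitations.
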